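\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Efficiency of conformalizing an arbitrary\\ regression algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Burnaev and Vovk showed that ridge regression can be made valid under the IID assumption at little cost, provided the dimension is fixed and the Gaussian linear model holds. We prove a non-asymptotic result of this kind for an arbitrary regression algorithm. Our procedure fits the algorithm, as a black box, on all but $O(\sqrt n)$ of the $n$ observations, and always has the required coverage probability. Under regularity conditions on the residuals, its expected interval score is at most $O(1/n)$ above that of the fitted algorithm calibrated by an oracle who knows the data distribution. The algorithm need not be stable, symmetric, or consistent. When slightly more than $\sqrt n$ observations are withheld, the remainder has the optimal constant, as if $n$ further observations were available for calibration. Split conformal prediction needs to withhold a constant fraction of the data to reach the same rate. Up to a logarithmic factor, $\sqrt n$ is optimal among methods that choose polynomially many subsamples in advance, and no method at all can go below $n^{1/3}$.
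\end{abstract}

\section{Introduction}

This paper is about the price of conformalizing a prediction algorithm. We use this word in the wide sense of making its prediction intervals valid whenever the observations are independent and identically distributed (IID). Burnaev and Vovk \cite{BV} proved that the price is small for ridge regression. With a fixed number of attributes and under the Gaussian linear model, conformalizing moves the end-points by $O(n^{-1/2})$, which is the error of estimating a quantile from $n$ observations. They asked for non-asymptotic results and for an extension to kernel ridge regression. We take up the question for all algorithms at once.

The difficulty is that observations used for fitting an arbitrary algorithm cannot simply be reused for calibrating it. Split conformal prediction \cite{PPVG,RPC} withholds $m$ observations and estimates the quantile to within $m^{-1/2}$, so it reaches the accuracy of \cite{BV} only when $m$ is of order $n$. Cross-validation holds out every observation in turn, but for an unstable algorithm it can be as noisy as a single fold \cite{NUW}. We show that this noise need not cost anything. It appears only when the fitted rules disagree, and then averaging the rules gains more than the noise loses.

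Section~\ref{sec:underlying} introduces the criterion of efficiency and the oracle with which we compete. Section~\ref{sec:CCR} defines our procedure and states its validity. Section~\ref{sec:result} gives the main result, by which withholding $2m$ observations is as good as having a calibration set of size of order $\min(m^2,n)$, together with lower bounds. Section~\ref{sec:details} rewrites the procedure in terms of uniform random variables, and Section~\ref{sec:proof} proves validity and efficiency. The lower bounds are proved in Appendix~\ref{app:lower}.

The result of \cite{BV} was carried over to predictive distributions for least squares in \cite{VSMX}, and the kernel case was studied empirically in \cite{BN}. Hoff \cite{Hoff} found the Bayes-optimal conformity measure. For general algorithms, Lei et al.\ \cite{Lei} compare conformal and oracle intervals under stability assumptions. Non-asymptotic bounds for split conformal regression, such as those of \cite{YHG}, contain the term $m^{-1/2}$. Cross-conformal prediction, CV+, and the jackknife+ \cite{Vovk,BCRT} avoid splitting, but at significance level $\epsilon$ their general guarantee on the error probability is about $2\epsilon$. The minmax version in \cite{BCRT} guarantees $\epsilon$ by using the most extreme of the fitted rules. Soloff, Barber, and Willett \cite{SBW} show that bagging makes any algorithm with bounded outputs stable. We know of no earlier valid procedure that provably improves on the rate of data splitting without a stability assumption.

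Several of our ingredients have predecessors. That an average of rules gains from their disagreement is due to Krogh and Vedelsby \cite{KV} and Breiman \cite{Breiman}. Bounding the covariance of two folds by conditioning on the others comes from \cite{KKV,KLVV}. Combining a small clean sample with a large imperfect one is the idea of \cite{ZC}, and \cite{SPI} aligns two such samples by ranks.

\section{The underlying algorithm}
\label{sec:underlying}

An \emph{observation} $z=(x,y)$ consists of an object $x$, an element of a measurable space, and a label $y\in\mathbb{R}$. The training observations $z_1,\ldots,z_n$ and the test observation are drawn independently from an unknown distribution $P$. A \emph{rule} is a measurable real-valued function of the object. The \emph{underlying algorithm} $A$ is any measurable, possibly randomized, map from finite sequences of observations to rules.

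Fix a significance level $\epsilon\in(0,1)$ and set $\alpha:=\epsilon/2$ (this is $1-\alpha$ in the notation of \cite{BV}). We measure the quality of a prediction interval $[l,u]$ by the standard \emph{interval score} \cite{GR}, its length plus a penalty for missing the label:
\[
  (u-l)+\frac{(l-y)^++(y-u)^+}{\alpha}
  =
  \frac{\rho(y-u)+\rho(l-y)}{\alpha},
  \qquad
  \rho(r):=r^+-\alpha r.
\]
The two end-points contribute separately, so we discuss only the upper one, which is allowed error probability $\alpha$. The lower one is treated by changing the signs of the labels. The \emph{risk} of a rule $f$, used as the upper end-point, is
\[
  R(f):=\int\rho(y-f(x))\,dP.
\]

The risk also controls conditional validity. Let $\pi_f(x):=P\{y>f(x)\mid x\}$. If the conditional densities of $y$ given $x$ are bounded by $U$, any two rules of finite risk satisfy
\begin{equation}\label{eq:bregman}
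  R(f)-R(g)-\int(\alpha-\pi_g)(f-g)\,dP
  \ge
  \frac1{2U}\int(\pi_f-\pi_g)^2\,dP
\end{equation}
(see Appendix~\ref{app:computations}). Taking for $g$ the conditional $(1-\alpha)$-quantile of $y$, we see that a rule of nearly minimal risk has conditional error probability close to $\alpha$ in mean square.

Our benchmark is the \emph{oracle risk}
\[
  R^*_N:=\Expect\min_{t\in\mathbb{R}}R\bigl(A(z_1,\ldots,z_N)+t\bigr).
\]
The oracle knows $P$, sees the fitted rule, and shifts it in the best possible way. When the labels have a conditional density, this is the shift that makes the error probability exactly $\alpha$. The oracle is at least as good as $A$ itself, whether or not the assumptions behind $A$ are true. Split conformal prediction estimates the shift from $m$ withheld observations. If the density of the residuals at the quantile is $p$, its risk exceeds $R^*_{n-m}$ by approximately $\alpha(1-\alpha)/(2pm)$.

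\section{Cross-calibrated regression}
\label{sec:CCR}

Our procedure, \emph{cross-calibrated regression} (CCR), has two parameters: a block size $m\ge1/\alpha$ and a number $\kappa\in(0,1/4]$. Discarding fewer than $m$ observations if necessary, we assume $n=(K+1)m$ with $K\ge2$. The training sequence is cut into blocks of size $m$: the \emph{calibration block} $I_0$ and the \emph{folds} $I_1,\ldots,I_K$.

For $k=1,\ldots,K$, let $f_k$ be the output of $A$ on the $n-2m$ observations outside $I_0$ and $I_k$. These are presented in a random order, and all the randomization is independent for different $k$. Set
\[
  f_0:=\frac1K\sum_{k=1}^Kf_k.
\]
For $k=0,\ldots,K$ the \emph{$k$-residual} of $(x,y)$ is $y-f_k(x)$. Ties between residuals are broken by independent uniform tags attached to the observations and hidden from $A$. For $j=1,\ldots,m$, let $T_k(j)$ be the set of the $j$ elements of $I_0$ with the largest $k$-residuals. For $k\ge1$, let $c_k(j)$ be the number of elements of $I_k$ whose $k$-residual exceeds the $j$th largest $k$-residual in $I_0$. Define
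\begin{gather}
  \Psi(j)
  :=
  \frac1{Km}\sum_{k=1}^K
  \Bigl(c_k(j)+\kappa^3\left|T_k(j)\sd T_0(j)\right|\Bigr),
  \label{eq:Psi}\\
  v:=\frac{\alpha(1-\alpha)}{n-m},
  \qquad
  \gamma:=4\kappa\sqrt v+\frac{40}{\kappa m}.
  \notag
\end{gather}
Let $J$ be the largest $j$ with $\Psi(j)\le\alpha-\gamma$, and let $J:=1$ if there is no such $j$. CCR outputs the rule
\[
  C^*:=f_0+\hat t,
  \qquad
  \hat t:=\text{the $J$th largest $0$-residual in $I_0$}.
\]
It calls $A$ exactly $K$ times, and never refits it for a test object.

\begin{remark}
  CCR is the split conformal predictor based on $f_0$, except that the rank $J$ is chosen from the data. The calibration block supplies $m$ thresholds whose error probabilities are about $1/m$ apart. The usual rank $\lfloor\alpha(m+1)\rfloor$ misses the best of them by an amount of order $m^{-1/2}$. The first term in \eqref{eq:Psi} measures this miss on the other $n-m$ observations. The second term is a penalty for the disagreement between $f_0$ and the rules on which the measurement is made.
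\end{remark}

\begin{proposition}\label{prop:validity}
  For every underlying algorithm and every $P$, the test observation $(x,y)$ satisfies $\Prob\{y>C^*(x)\}\le\alpha$.
\end{proposition}

The two-sided version of CCR therefore has coverage probability at least $1-\epsilon$. As for conformal predictors, the probability is over both the training sequence and the test observation.

\section{Main result}
\label{sec:result}

Efficiency requires some regularity. In the following assumptions $N$ is the number of observations given to $A$, so that $N=n-2m$ for CCR; the constants $U,L,B$ are positive, and $\eta\in(0,\alpha)$.
\begin{description}
\item[(A1)]
  The observations are drawn independently from $P$.
\item[(A2)]
  The conditional distribution of $y$ given $x$ has a density bounded by $U$.
\item[(A3)]
  With probability at least $1-n^{-6}$, the rule $A(z_1,\ldots,z_N)$ belongs to a fixed convex class $\mathcal C$. For each $f\in\mathcal C$, the density of the residual $y-f(x)$ is at least $L$ on the interval
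  $\{t:\left|P\{y-f(x)>t\}-\alpha\right|\le\eta\}$.
\item[(A4)]
  The rule $f=A(z_1,\ldots,z_N)$ satisfies $\Expect\int(y-f(x))^2\,dP\le B^2$.
\end{description}
Nothing is assumed about how the output of $A$ depends on its input.

\begin{theorem}\label{thm:main}
  There are constants $\kappa_0\in(0,1/4]$ and $c$, depending only on $\alpha,U,L,\eta,B$, such that under (A1)--(A4) and for $m^{-1/2}\le\kappa\le\kappa_0$,
  \begin{equation}\label{eq:main}
    \Expect R(C^*)
    \le
    R^*_{n-2m}
    +(1+c\kappa)\frac{\alpha(1-\alpha)}{2L(n-m)}
    +\frac{c}{\kappa^3m^2}.
  \end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}; here we discuss the statement. For a fixed $\kappa$ the remainder is $O(1/n+1/m^2)$, against order $1/m$ for split conformal prediction. It is $O(1/n)$ already for $m$ of order $\sqrt n$. A slightly larger $m$ gives the exact constant, with parameters that do not depend on $U,L,\eta,B$.

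\begin{corollary}\label{cor:sharp}
  Let $m/\sqrt n\to\infty$ and $\kappa:=\min\{(n/m^2)^{1/4},1/4\}$. Uniformly over all $A$ and $P$ satisfying (A1)--(A4) with given constants,
  \[
    \Expect R(C^*)\le R^*_{n-2m}+(1+o(1))\frac{\alpha(1-\alpha)}{2L(n-m)}.
  \]
\end{corollary}

Indeed, $\kappa\to0$, and eventually $1/(\kappa^3m^2)=\kappa/n$. The constant cannot be lowered when $m=o(n)$. If there is only one object and $A\equiv0$, any method is an estimator of a quantile. Its excess risk is locally $p/2$ times its squared error, where $p$ is the density at the quantile, and the local asymptotic minimax bound for the squared error is $\alpha(1-\alpha)/(p^2n)$ (\cite{vdV}, Theorem~25.21). We can take $p$ arbitrarily close to $L$.

To compare with \cite{BV}, suppose $y=g(x)+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$ and $g$ is arbitrary. Then (A2)--(A4) hold as soon as the outputs of $A$ stay within a bounded $L^2$ distance of $g$ (Appendix~\ref{app:computations}). If $g$ is bounded, this covers every algorithm with clipped predictions, including the end-points of kernel ridge regression intervals for any kernel and in any dimension. If the outputs of $A$ are close to $g$ up to a shift, $L$ can be taken close to the density $p$ of the noise at its $(1-\alpha)$-quantile. The remainder in Corollary~\ref{cor:sharp} is then the cost of a squared error of about $\alpha(1-\alpha)/(p^2n)$ in the end-point, which is the first term of the asymptotic variance in \cite{BV}.

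Theorem~\ref{thm:main} competes with $A$ trained on $n-2m$ observations. The next result shows how many observations have to be given up. A \emph{resampling method with $Q$ calls} chooses $Q$ sequences of indices independently of the data, runs $A$ on the corresponding sequences of observations, and outputs a rule $\hat h$ that is an arbitrary, possibly randomized, function of the data and of the $Q$ fitted rules. Split conformal prediction, CV+, the jackknife+, bagging, and CCR are of this form.

\begin{theorem}\label{thm:lower}
  Fix $\alpha$. There are $c>0$ and $B$ such that the following holds for all sufficiently large $n$, with $A$ and $P$ satisfying (A1)--(A4) for $N=n-m$, $U=2$, $L=1/4$, and $\eta=\alpha/2$.
  \begin{enumerate}
  \item[(a)]
    Let $n^{2/5}\le m\le n^{1/2}$ and $Q\ge1$. On a suitable finite object space, for every resampling method with $Q$ calls there are $A$ and $P$ such that
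    \[
      \Expect R(\hat h)\ge R^*_{n-m}+\frac{c}{m^2\ln(Qn)}.
    \]
  \item[(b)]
    Let $1\le m\le n^{1/2}$. There is $A$ such that for every way of computing a rule $\hat h$ from $n$ observations there is $P$ such that
    \[
      \Expect R(\hat h)\ge R^*_{n-m}+\frac{c}{m^{3/2}n^{1/2}}.
    \]
  \end{enumerate}
\end{theorem}

Neither part requires $\hat h$ to be valid. A hard pair $(A,P)$ in (a) remains hard for smaller $m$, since $A$ can ignore its surplus observations. A resampling method with polynomially many calls must therefore give up at least of order $\sqrt{n/\ln n}$ observations to have remainder $O(1/n)$. By (b), any method must give up at least of order $n^{1/3}$.

\section{Further details of CCR}
\label{sec:details}

We now regard the tag as part of an observation. For $k=0,\ldots,K$, let $u_k(z)$ be the $P$-probability that a fresh observation has $k$-residual at least that of $z$, ties being broken by tags. If $z\sim P$ is independent of $f_k$, then $u_k(z)$ is uniform on $[0,1]$ given $f_k$. Almost surely, larger residuals correspond to smaller values of $u_k$. The set
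\[
  O_k:=\{z:u_k(z)\le\alpha\}
\]
has probability $\alpha$; it is the set on which the oracle errs when it is given $f_k$.

Let $P_k$ be the empirical distribution of $I_k$. For $k=1,\ldots,K$ set
\[
  d_k:=P_0(O_0)-P_0(O_k),
  \qquad
  X_k:=P_k(O_k)-\alpha,
\]
and, with all sums over $k=1,\ldots,K$,
\begin{align*}
  W&:=\frac1K\sum_k(d_k+X_k),
  &
  d&:=\frac1K\sum_k|d_k|,\\
  D&:=\frac1K\sum_kP(O_k\sd O_0),
  &
  \hat D&:=\frac1K\sum_kP_0(O_k\sd O_0).
\end{align*}
We call $W$ the \emph{noise} and $D$ the \emph{disagreement}. Since $I_0$ is independent of the fitted rules, $\Expect\hat D=\Expect D=:\delta$. Finally, let
\[
  s_j:=\frac jm-P_0(O_0),
\]
and let $e_j$ be the $j$th smallest value of $u_0$ on $I_0$. The error probability of $C^*$, given the training sequence and the randomization, is at most $e_J$. It equals $e_J$ under (A2).

\section{Proofs of Proposition~\ref{prop:validity} and Theorem~\ref{thm:main}}
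\label{sec:proof}

Only the IID assumption is used until the last subsection. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $c$ for constants that may change from line to line.

\subsection*{Linearizing the ranks}

\begin{lemma}\label{lem:ranks}
  Let $u_1,\ldots,u_m,u'_1,\ldots,u'_m$ be independent and uniform on $[0,1]$. Let $\nu$ and $\nu'$ be the numbers of the $u_i$ and of the $u'_i$ in $[0,\alpha]$, and let $c(j)$ be the number of the $u'_i$ below the $j$th smallest $u_i$. Then
  \[
    \xi:=\max_{1\le j\le m}\Bigl(\left|c(j)-\nu'-(j-\nu)\right|-\kappa|j-\nu|\Bigr)^+
  \]
  satisfies $\Prob\{\xi>t\}\le4e^{-0.79\kappa t}$ for $t\ge0$. In particular, $\Expect\xi\le3.1/\kappa$ and $\|\xi\|_{10}\le c/\kappa$.
\end{lemma}

\begin{proof}
  Condition on the set of all $2m$ points. Give the sign $+1$ to the points $u'_i$ and $-1$ to the points $u_i$; all balanced assignments of signs are equally likely. Read the points upwards from $\alpha$, and let $S_l$ be the sum of the first $l$ signs. The conditional mean of the next sign is $-S_l/(2m-l)$. For $\theta>0$, the conditional mean of $\cosh(2\theta S_{l+1})$ is therefore at most
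  \[
    \cosh(2\theta S_l)\cosh(2\theta)\le\cosh(2\theta S_l)e^{2\theta^2},
  \]
  and so $\cosh(2\theta S_l)e^{-2\theta^2l}$ is a positive supermartingale starting from 1. By Ville's maximal inequality, the probability that $|S_l|\ge\theta l+t$ for some $l$ is at most $2e^{-2\theta t}$. The same holds when the points are read downwards from $\alpha$. Hence the maximum $\zeta\ge0$ of $|S_l|-\theta l$ over both walks satisfies $\Prob\{\zeta>t\}\le4e^{-2\theta t}$.

  Let $u_{(j)}$ be the $j$th smallest $u_i$. Consider the interval $(\alpha,u_{(j)}]$ if $j>\nu$, and the interval $(u_{(j)},\alpha]$ if $j\le\nu$. It contains $h:=|j-\nu|$ of the $u_i$ and some number $h'$ of the $u'_i$, and in both cases $|h'-h|=|c(j)-\nu'-(j-\nu)|$. Its points form an initial segment of one of the two walks, so
  \[
    |h'-h|\le\theta(h+h')+\zeta\le\theta\bigl(2h+|h'-h|\bigr)+\zeta.
  \]
  For $\theta:=\kappa/(2+\kappa)$ this gives $\xi\le(2+\kappa)\zeta/2$. The tail bound follows as $4/(2+\kappa)^2\ge0.79$. Integrating it gives $\Expect\xi\le(1+\ln4)/(0.79\kappa)\le3.1/\kappa$ and the bound on $\|\xi\|_{10}$.
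\end{proof}

Set $\kappa':=9\kappa/8$, so that $\kappa+2\kappa^3\le\kappa'$.

\begin{corollary}\label{cor:linear}
  There are nonnegative random variables $\bar\xi$ and $\xi_0$, each with mean at most $3.1/(\kappa m)$ and $L^{10}$ norm at most $c/(\kappa m)$, such that almost surely, for all $j$,
  \begin{align}
    \bigl|\Psi(j)-\alpha-s_j-W-\kappa^3\hat D\bigr|
    &\le\kappa'|s_j|+\kappa'd+\bar\xi,
    \label{eq:lin-Psi}\\
    \left|e_j-\alpha-s_j\right|
    &\le\kappa|s_j|+\xi_0.
    \label{eq:lin-e}
  \end{align}
\end{corollary}

\begin{proof}
  For $k\ge1$, apply Lemma~\ref{lem:ranks}, conditionally on $f_k$, to the values of $u_k$ on $I_0$ and on $I_k$. Denote the resulting $\xi$ by $m\xi_k$. As $j/m-P_0(O_k)=s_j+d_k$,
  \[
    \left|c_k(j)/m-\alpha-X_k-s_j-d_k\right|\le\kappa\bigl(|s_j|+|d_k|\bigr)+\xi_k.
  \]
  For each $k\ge0$ the sets $T_k(j)$ and $I_0\cap O_k$ are nested, so they differ in $|j-mP_0(O_k)|$ elements. Therefore
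  \[
    \Bigl|\left|T_k(j)\sd T_0(j)\right|/m-P_0(O_k\sd O_0)\Bigr|\le2|s_j|+|d_k|.
  \]
  Averaging over $k\ge1$ gives \eqref{eq:lin-Psi}, with $\bar\xi$ the average of $\xi_1,\ldots,\xi_K$.

  For \eqref{eq:lin-e}, apply the lemma to the values of $u_0$ on $I_0$ and to $m$ fresh uniform variables, and take the expectation over the fresh ones. This turns $c(j)/m$ into $e_j$ and $\nu'/m$ into $\alpha$. Let $\xi_0$ be the corresponding conditional expectation of $\xi/m$.
\end{proof}

\subsection*{Bounding the noise by the disagreement}

\begin{lemma}\label{lem:noise}
  We have $\Expect W=0$, $\Expect W^2\le v+2\delta/m$, $\Expect d^2\le\delta/m$, and $\Expect(\hat D-D)^2\le\delta/m$.
\end{lemma}

\begin{proof}
  Condition first on the folds and the fitted rules. Then $d_k$ has mean 0 and variance $P(O_k\sd O_0)/m$. By convexity, $\Expect d^2\le\delta/m$. Moreover, the average of the $d_k$ has mean 0, has second moment at most $\delta/m$, and is uncorrelated with the $X_k$. Under the same conditioning $\hat D$ is an average of $m$ independent $[0,1]$-valued variables with mean $D$, which gives the last claim.

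  Since $I_k$ is independent of $f_k$, we have $\Expect X_k=0$ and $\Expect X_k^2=\alpha(1-\alpha)/m$. Let $k\ne l$, and condition on the folds other than $I_k$ and $I_l$. Denote by $\omega_k$ the randomization used in computing $f_k$. Then $O_k$ is a function of $(I_l,\omega_k)$, and $O_l$ is a function of $(I_k,\omega_l)$. Because the input of $A$ is randomly ordered, these two sets are conditionally IID. Let $\bar g(z)$ be the conditional probability that $O_k$ contains the fixed point $z$, and put $h_k:=1_{O_k}-\bar g$ and $h_l:=1_{O_l}-\bar g$. The functions $\bar g-\alpha$, $h_k$, $h_l$ have $P$-integral 0, and
  \[
    X_k=P_k(\bar g-\alpha)+P_kh_k,
    \qquad
    X_l=P_l(\bar g-\alpha)+P_lh_l,
  \]
  where $P_kh$ stands for $\int h\,dP_k$. Integrating over $I_l$ first shows that the product $P_k(\bar g-\alpha)\cdot X_l$ has mean 0. Integrating over $I_k$ first shows the same for $P_kh_k\cdot P_l(\bar g-\alpha)$. By the Cauchy--Schwarz inequality,
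  \[
    \Expect X_kX_l
    =\Expect(P_kh_k\cdot P_lh_l)
    \le\Expect(P_kh_k)^2
    =\frac1m\Expect\int h_k^2\,dP
    =\frac{\Expect P(O_k\sd O_l)}{2m}.
  \]
  As $P(O_k\sd O_l)\le P(O_k\sd O_0)+P(O_l\sd O_0)$ and $Km=n-m$, the average of the $X_k$ has second moment at most $v+\delta/m$.
\end{proof}

We collect the smaller terms in
\[
  Z:=\kappa'd+\bar\xi+\Psi(1).
\]
The event $c_k(1)\ge l$ means that the $l$ largest $k$-residuals in $I_0\cup I_k$ all belong to $I_k$, and its probability is at most $2^{-l}$. Hence $\Expect\Psi(1)\le(1+2\kappa^3)/m$ and $\|\Psi(1)\|_{10}\le c/m$. It follows that
\begin{equation}\label{eq:Z}
  \Expect Z\le\kappa'\sqrt{\delta/m}+\frac{3.4}{\kappa m},
  \qquad
  \|Z\|_2\le\sqrt{\delta/m}+\frac{c}{\kappa m}.
\end{equation}
We will also use the numbers $a:=(1-\kappa)/(1+\kappa')$ and $a':=(1+\kappa)/(1-\kappa')$. For $\kappa\le1/4$ they satisfy
\[
  1/a\le1.71,\qquad a'/a\le1+8\kappa,\qquad a'\le1+3\kappa.
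\]

\subsection*{Validity}

If $\gamma>\alpha$, then $J=1$ and $\Expect e_J=1/(m+1)\le\alpha$. Suppose $\gamma\le\alpha$. Whether or not some $j$ satisfies $\Psi(j)\le\alpha-\gamma$, we have $\Psi(J)\le\alpha-\gamma+\Psi(1)$. By \eqref{eq:lin-Psi},
\[
  s_J-\kappa'|s_J|\le V:=-W-\kappa^3\hat D-\gamma+Z.
\]
The increasing function $t\mapsto at+(a'-a)t^+$ maps $s-\kappa'|s|$ to $s+\kappa|s|$. So \eqref{eq:lin-e} gives
\[
  e_J-\alpha\le a\bigl(V+8\kappa V^+\bigr)+\xi_0.
\]
Here $V^+\le(-W)^++Z$, and $\Expect(-W)^+=\frac12\Expect|W|\le\frac12\bigl(\sqrt v+\sqrt{2\delta/m}\bigr)$ by Lemma~\ref{lem:noise}. Using $1+8\kappa\le3$ and \eqref{eq:Z},
\begin{align*}
  \frac{\Expect e_J-\alpha}{a}
  &\le-\kappa^3\delta-\gamma+3\Expect Z+4\kappa\bigl(\sqrt v+\sqrt{2\delta/m}\bigr)+1.71\Expect\xi_0\\
  &\le-\kappa^3\delta-\gamma+4\kappa\sqrt v+9.1\kappa\sqrt{\delta/m}+\frac{16}{\kappa m}.
\end{align*}
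Since $9.1\kappa\sqrt{\delta/m}\le\kappa^3\delta+21/(\kappa m)$, the last expression is negative by the definition of $\gamma$. This proves Proposition~\ref{prop:validity}.

\subsection*{Accuracy of calibration}

\begin{lemma}\label{lem:calibration}
  Almost surely,
  \begin{equation}\label{eq:pointwise}
    |e_J-\alpha|\le(1+3\kappa)\bigl(|W|+\kappa^3\hat D+\gamma+Z+1/m\bigr)+\xi_0.
  \end{equation}
  For an absolute constant $c$,
  \begin{equation}\label{eq:square}
    \Expect(e_J-\alpha)^2\le(1+c\kappa)v+c\kappa\Expect D^2+\frac{c}{\kappa^3m^2}.
  \end{equation}
\end{lemma}

\begin{proof}
  If $s_J\ge0$, the inequality $\Psi(J)\le\alpha+\Psi(1)$ and \eqref{eq:lin-Psi} give $(1-\kappa')s_J\le|W|+Z$. If $s_J<0$, then $J<mP_0(O_0)\le m$. In this case $s_{J+1}\le0$ and $\Psi(J+1)>\alpha-\gamma$, and \eqref{eq:lin-Psi} gives
  \[
    (1-\kappa')\bigl(|s_J|-1/m\bigr)=(1-\kappa')|s_{J+1}|\le|W|+\kappa^3\hat D+\gamma+Z.
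  \]
  In both cases \eqref{eq:pointwise} follows from \eqref{eq:lin-e} and $a'\le1+3\kappa$.

  Take $L^2$ norms in \eqref{eq:pointwise}. Lemma~\ref{lem:noise}, \eqref{eq:Z}, and the inequality $\sqrt{\delta/m}\le\kappa\|D\|_2+1/(\kappa m)$ give
  \[
    \|e_J-\alpha\|_2\le(1+c\kappa)\sqrt v+c\kappa\|D\|_2+\frac c{\kappa m}.
  \]
  To obtain \eqref{eq:square}, square this using $(x+y)^2\le(1+\kappa)x^2+(1+1/\kappa)y^2$, with $x$ the first term.
\end{proof}

\subsection*{Proof proper}

Now assume (A1)--(A4), and let constants depend on $\alpha,U,L,\eta,B$. The disagreement in \eqref{eq:square} need not be small. The next lemma shows that it is repaid by averaging. For $k=0,\ldots,K$ choose $t_k$ with $P\{y>f_k(x)+t_k\}=\alpha$. Then $g_k:=f_k+t_k$ is a best shift of $f_k$, and $O_k=\{y>g_k(x)\}$ up to a null set.

\begin{lemma}\label{lem:gain}
  We have $\Expect R(g_0)\le R^*_{n-2m}-\Expect D^2/(2U)$.
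\end{lemma}

\begin{proof}
  Apply \eqref{eq:bregman} to $f=g_k$ and $g=g_0$, and average over $k\ge1$. The average of the functions $g_k-g_0$ is a constant, and $\int(\alpha-\pi_{g_0})\,dP=0$, so the linear term vanishes. Also $\int|\pi_{g_k}-\pi_{g_0}|\,dP=P(O_k\sd O_0)$. By Jensen's inequality,
  \[
    \frac1K\sum_{k=1}^KR(g_k)-R(g_0)\ge\frac{D^2}{2U}.
  \]
  It remains to note that $\Expect R(g_k)=R^*_{n-2m}$ for $k\ge1$.
\end{proof}

Let $\mathcal G$ be the event that $f_0\in\mathcal C$ and $|e_J-\alpha|\le\eta$, and let $S(t):=P\{y-f_0(x)>t\}$. On $\mathcal G$ we have $-S'\ge L$ between $t_0$ and $\hat t$, and so
\begin{equation}\label{eq:good}
  R(C^*)-R(g_0)=\int_{t_0}^{\hat t}(\alpha-S(t))\,dt\le\frac{(e_J-\alpha)^2}{2L}.
\end{equation}

The complement of $\mathcal G$ contributes little. Each of $d_k$ and $X_k$ is, conditionally, an average of $m$ independent centred variables bounded by 1. Therefore $\|W\|_{10}$ and $\|d\|_{10}$ are at most $cm^{-1/2}$. Since $\kappa\ge m^{-1/2}$, $\hat D\le1$, and $v\le1/4$, the right-hand side of \eqref{eq:pointwise} is at most $6\kappa$ plus a random variable of $L^{10}$ norm at most $cm^{-1/2}$. If $\kappa_0\le\eta/12$, Markov's inequality gives $\Prob\{|e_J-\alpha|>\eta\}\le cm^{-5}$. By the convexity of $\mathcal C$, $\Prob\{f_0\notin\mathcal C\}\le Kn^{-6}\le m^{-5}$.

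By (A4) and convexity, the $0$-residual of a fresh observation has second moment at most $B^2$. As $\hat t$ is one of $m$ such residuals, $\Expect\hat t^2\le mB^2$. By Chebyshev's inequality, $\Expect t_0^2\le B^2/\alpha\le mB^2$. The function $\rho$ is 1-Lipschitz, so
\begin{equation}\label{eq:bad}
  \Expect\bigl[(R(C^*)-R(g_0))1_{\mathcal G^c}\bigr]
  \le\|\hat t-t_0\|_2\Prob(\mathcal G^c)^{1/2}
  \le c\sqrt m\,m^{-5/2}=\frac c{m^2}.
\end{equation}

Combining Lemma~\ref{lem:gain} with \eqref{eq:square}, \eqref{eq:good}, and \eqref{eq:bad}, we obtain
\[
  \Expect R(C^*)
  \le
  R^*_{n-2m}+(1+c\kappa)\frac v{2L}+\frac c{\kappa^3m^2}
  +\left(\frac{c\kappa}{2L}-\frac1{2U}\right)\Expect D^2.
\]
For a small enough $\kappa_0$ the coefficient of $\Expect D^2$ is negative. This proves \eqref{eq:main}.

\section{Conclusion}

As measured by the interval score, the efficiency found in \cite{BV} does not depend on ridge regression, on a Bayesian model, or on stability. It is available for any algorithm with regular residuals, in exchange for about $\sqrt n$ observations.

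Our results concern the interval score and make no separate claim about length. The numerical constants in the margin $\gamma$ are crude, and CCR as defined here is very conservative unless $m$ is large; a version with small constants would be useful. For methods that choose their subsamples after seeing the data, or that look inside the algorithm, the number of observations to be given up lies between the orders $n^{1/3}$ and $n^{1/2}$. We do not know the right exponent.

\appendix
\section{Various computations}
\label{app:computations}

\subsection*{Proof of \eqref{eq:bregman}}

Fix $x$ and let $\phi(u):=\Expect(\rho(y-u)\mid x)$. Then $\phi'(u)=\alpha-P\{y>u\mid x\}$ and $0\le\phi''\le U$. For any $u$ and $u_0$,
\begin{multline*}
  \phi(u)-\phi(u_0)-\phi'(u_0)(u-u_0)
  =\int_{u_0}^u\bigl(\phi'(t)-\phi'(u_0)\bigr)\,dt\\
  \ge\frac1U\int_{u_0}^u\bigl(\phi'(t)-\phi'(u_0)\bigr)\phi''(t)\,dt
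  =\frac{(\phi'(u)-\phi'(u_0))^2}{2U}.
\end{multline*}
Put $u:=f(x)$ and $u_0:=g(x)$, and integrate over $x$.

\subsection*{The assumptions for Gaussian noise}

Let $y=g(x)+\xi$, where $\xi$ is independent of $x$ and has the density $\varphi$ of $N(0,\sigma^2)$. Then (A2) holds with $U=\varphi(0)$, and (A4) holds when the $L^2$ error of $A$ is bounded. For (A3), take $\eta:=\alpha/2$ and the convex class $\mathcal C:=\{f:\var(f(x)-g(x))\le b^2\}$.

The condition on the density is invariant under shifts of $f$, so assume that $f-g$ has mean 0. By Chebyshev's inequality, every $t$ in the interval of (A3) satisfies $|t|\le t^*:=(2(\sigma^2+b^2)/\alpha)^{1/2}$, and $|f-g|\le2b$ with probability at least $3/4$. The density of the residual at such $t$ is
\[
  \int\varphi\bigl(t+f(x)-g(x)\bigr)\,dP\ge\tfrac34\varphi(t^*+2b)=:L.
\]
As $b\to0$, the density and the distribution function of the residual converge uniformly to those of $\xi$. For small $b$ and $\eta$ we can therefore take $L$ arbitrarily close to the value of $\varphi$ at its $(1-\alpha)$-quantile.

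\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In both parts we put a prior on the unknowns and prove the inequality on average over the prior. We use repeatedly that the derivative of the expected loss at a prediction $u$ is the distribution function of the label at $u$ minus $1-\alpha$.

\subsection*{Part (a)}

The algorithm will count certain rare observations, called triggers, and change its rule when the count passes certain values. Just after a change, the new rule cannot be tested on a trigger, since holding one out brings back the old rule. A small hidden population of decoys ensures that nothing is gained by returning to the old rule.

\paragraph{The construction.}
Set
\begin{gather*}
  w:=10^{-5}/m,\quad
  \ell:=\lceil\log_2(Qn^2)\rceil,\quad
  r:=12nw^2+1,\quad
  \tau(u):=(w-|u|)^+/2,\\
  G:=\lfloor\alpha/(2w)\rfloor,\quad
  p:=1/G,\quad
  \theta:=2w(G-1).
\end{gather*}
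Then $\theta\le\alpha$ and $p\theta=2w(1-p)$, and $p=O(w)$ is at most $1/2$ for large $n$. The object is uniformly distributed on $M$ groups of $G$ objects each. The symbol $o(1)$ refers to $M\to\infty$ for fixed $n,m,Q$, and is uniform over methods.

The following hidden parameters are drawn independently and uniformly. Each group has one \emph{decoy}, its other objects being \emph{ordinary}. Each object $x$ has an offset $q(x)\in[0,M]$ and a sign $s(x)\in\{\pm1\}$. There are also a global sign $\sigma\in\{\pm1\}$ and a phase $\iota\in\{0,\ldots,2\ell-1\}$.

For an ordinary $x$ with sign $s$, the distribution function of $y-q(x)$ is
\[
  1-\alpha+u+\sigma\tau(u-2sw)-\sigma\tau(u+2sw),
  \qquad u\in[\alpha-1,\alpha].
\]
Its density lies in $[1/2,3/2]$ and equals 1 for $|u|>3w$. For a decoy with sign $s$, the difference $y-q(x)$ is uniform on $[-r-1,-r]$ with probability $1-\alpha-s\theta$, and uniform on $[r,r+1]$ otherwise. This defines $P$.

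Let $b_{\max}:=\lceil12nw/\ell\rceil+2$. For $b=-1,0,\ldots,b_{\max}$ define
\[
  g_b(x):=q(x)+2ws(x)\cdot
  \begin{cases}
    1_{\{b\text{ even}\}}&\text{if $x$ is ordinary},\\
    \lfloor b/2\rfloor&\text{if $x$ is a decoy}.
  \end{cases}
\]
Notice that $|g_b-q|\le r-w$. An observation is a \emph{trigger} if its object is ordinary and $|y-q(x)|\le3w$. This has probability $6w(1-p)$ for all values of the hidden parameters. On an input of $n-m$ distinct observations containing $\nu$ triggers, $A$ outputs the rule equal to $q$ at the objects of these triggers and to $g_{b(\nu)}$ elsewhere, where
\[
  b(\nu):=\min\bigl\{\lfloor(\nu+\iota)/\ell\rfloor,b_{\max}\bigr\}.
\]
On all other inputs it outputs 0.

Assumption (A2) is clear. For (A4), the mean squared residual is at most $4+p(2r+1)^2$, which is bounded because $m\ge n^{2/5}$. For (A3), let $\mathcal C$ consist of the rules within $2w$ of $q$ at all ordinary objects. For $f\in\mathcal C$ and $|t|\le3\alpha/4$, the residual exceeds $t$ with probability $\alpha-t+O(w)$, and its density at $t$ is at least $(1-p)/2\ge1/4$. So (A3) holds for large $n$.

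\paragraph{The oracle.}
From now on $\nu$ is the number of triggers among all $n$ observations, $b:=b(\nu)$, and expectations include the prior. For each index $i$ put $h_i:=g_i-(\sigma w/3)1_{\{i\text{ even}\}}$. The rules $h_i$ and $h_{i-1}$ differ by at most $3w$. Between them, the derivative of the expected loss is at most $4w$ in absolute value at ordinary objects and at most $\theta$ at decoys. Hence
\[
  |R(h_i)-R(h_{i-1})|\le3w(4w+p\theta)\le18w^2.
\]
Let $b'\le b$ be the index produced by the first $n-m$ observations. Averaging over the phase gives $\Expect(b-b')\le6mw/\ell$. Outside at most $n$ objects, $h_{b'}$ is a shift of the output of $A$. Therefore
\begin{equation}\label{eq:oracle}
  \Expect R^*_{n-m}\le\Expect R(h_b)+108mw^3/\ell+o(1).
\end{equation}

\paragraph{The method.}
Only the calls on $n-m$ distinct indices matter. Let $\mathcal B$ be the event that one of them omits at least $\ell$ triggers. The calls are chosen independently of the data, so
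\[
  \Prob(\mathcal B)\le Q(6mw)^\ell\le Q4^{-\ell}\le n^{-2}/\ell.
\]
No rule has risk below $R(h_b)-3w-p(2r+1)$, and $p(2r+1)$ is bounded. On $\mathcal B$ the method thus gains $O(n^{-2}/\ell)$ over $h_b$ in expectation. Similarly, it gains $o(1)$ on the event that two training objects share a group. Suppose that neither event occurs. Then every fitted rule is built from $g_{b-1}$ or $g_b$.

Let $\mathcal E$ be the event that $\nu\le12nw$ and $\nu+\iota$ is divisible by $2\ell$. By Markov's inequality, $\Prob(\mathcal E)\ge1/(4\ell)$. On $\mathcal E$ the index $b$ is even, and every call that omits a trigger uses the odd index $b-1$. So on $\mathcal E$ all the rules fitted on $n-m$ distinct observations equal $q$ at the objects of all triggers.

We help the method by revealing the phase, which observations are triggers, the functions $g_{b-1}$ and $g_b$ on the groups absent from the data, and all hidden parameters of the groups present in the data, except the signs of the triggers' objects. Outside $\mathcal E$ we also reveal those signs and $\sigma$. This information determines the fitted rules. On $\mathcal E$, the sign $\sigma$ remains uniform given it and the data. Indeed, the likelihood of a non-trigger does not involve $\sigma$, and the density of a trigger's label, averaged over the sign of its object, is 1.

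Take an object $x$ in a group that is absent from the data and on which $g_b$ has all its values in $[r,M-r]$. The remaining objects contribute $o(1)$. As the offsets are uniform, the revealed values tell the method nothing about the decoy and the signs in this group beyond what the differences $g_b-g_{b-1}$ tell. The conditional expected loss of the prediction $g_b(x)+t$ is convex in $t$, and there are three cases.
\begin{itemize}
\item
  Let $b$ be odd. The differences identify the decoy but not its sign. The derivative at $t=0$ is 0 for an ordinary object, and is the average of $\pm\theta$ for the decoy. So $h_b(x)$ is optimal.
\item
  Let $b$ be even, outside $\mathcal E$. The differences reveal the signs, and $x$ is the decoy with probability $p$. For $|t|\le w$ the derivative is
  \[
    (1-p)\bigl(2s(x)w+t+\sigma\tau(t)\bigr)-ps(x)\theta=(1-p)\bigl(t+\sigma\tau(t)\bigr).
  \]
  It vanishes at $t=-\sigma w/3$, so $h_b(x)$ is again optimal.
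\item
  On $\mathcal E$ the same derivative has to be averaged over $\sigma$, and the optimum is $t=0$. Its expected loss exceeds that of $h_b(x)$ by $(1-p)w^2/12\ge w^2/24$.
\end{itemize}
Consequently,
\[
  \Expect R(\hat h)\ge\Expect R(h_b)+\frac{w^2}{96\ell}-O\Bigl(\frac1{n^2\ell}\Bigr)-o(1).
\]
Subtract \eqref{eq:oracle}. Since $mw=10^{-5}$ and $m^2\le n$, the difference is at least $w^2/(200\ell)$ when $n$, and then $M$, is large. This proves (a).

\subsection*{Part (b)}

We use parity functions at the sample size where they become identifiable; linear functions over finite fields were used for a related purpose in \cite{NUW}. Let $w:=c_0/m$ for a small constant $c_0$ depending on $\alpha$, and let $k:=\lceil2w(n-m)\rceil$. The object is a special symbol $*$ with probability $1/2$, and is uniform on $\mathbb F_2^k$ otherwise. For $\theta\in\mathbb F_2^k$ put $\chi_\theta(x):=(-1)^{\theta\cdot x}$ and $\chi_\theta(*):=0$. Let $h$ equal $1$ on $[-w,w]$, $-1$ on $(w,3w]$, and 0 elsewhere.

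Under $P_*$ the label is uniform on $[\alpha-1,\alpha]$ and independent of the object. Under $P_\theta$ its conditional density on this interval is $1+\chi_\theta(x)h(y)$. The prior gives weight $1/2$ to $P_*$ and is uniform on the $P_\theta$ otherwise. Let $A$ output the $(1-\alpha)$-quantile of the predictive distribution, which minimizes the expected risk. Its values lie in $[-w,3w]$; let $\mathcal C$ be the class of all rules with this property. The object $*$ alone ensures (A3) for small $c_0$, and (A2) and (A4) are clear.

Call an observation \emph{informative} if $x\ne*$ and $y\in[-w,3w]$. This has probability $2w$ under every distribution in the model, and the other observations do not affect the posterior. Let $\Delta_i$ be the expected excess of the risk of $A$ over the minimal risk, given $i$ informative observations. The sequence $\Delta_i\ge0$ is non-increasing, and comparison with the rule 0 gives $\Delta_0\le9w^2$. Let $\beta_N$ be the expected risk of $A$ on $N$ observations. For $N\ge n-m$, every value of the binomial distribution with parameters $N$ and $2w$ has probability $O(k^{-1/2})$. Hence
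\[
  \beta_N-\beta_{N+1}\le2w\cdot O(k^{-1/2})\sum_i(\Delta_i-\Delta_{i+1})\le c_1w^3k^{-1/2}
\]
for an absolute constant $c_1$. Every method therefore satisfies
\begin{equation}\label{eq:any}
  \Expect R(\hat h)\ge\beta_n\ge\beta_{n-m}-c_1mw^3k^{-1/2}.
\end{equation}

Consider the event that exactly $k$ of the first $n-m$ observations are informative and their objects are linearly independent. By Stirling's formula and $\prod_{i\ge1}(1-2^{-i})>1/4$, for large $n$ its probability is at least $c_2k^{-1/2}$, with an absolute constant $c_2>0$. On this event exactly one $\theta$ is compatible with the data, and the posterior gives weight $1/2$ to each of $P_*$ and $P_\theta$. The predictive distribution function at $u\in[-w,w]$ is $1-\alpha+u+\chi_\theta(x)(u+w)/2$. So the output $f$ of $A$ equals $-w/3$, $w$, and $0$ where $\chi_\theta$ equals $1$, $-1$, and $0$, respectively. The mean of $f$ over the objects is $w/6$ if $\theta\ne0$ and $-w/6$ if $\theta=0$.

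Under $P_*$ and for small $t$, the risk $R(f+t)$ equals $\frac12\int(f+t)^2\,dP_*$ plus a constant, so the oracle's shift gains $w^2/72$. Thus
\[
  \Expect R^*_{n-m}\le\beta_{n-m}-c_2w^2k^{-1/2}/144.
\]
For $c_0\le c_2/(288c_1)$, comparison with \eqref{eq:any} leaves an excess of at least $c_2w^2k^{-1/2}/288$. This is of order $m^{-3/2}n^{-1/2}$, which proves (b).

\end{document}
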